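# Technical note: Tight memory-regret trade-off for nonparametric multi-product dynamic pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kiefer-Wolfowitz (KW) pricing policy of Hong, Li, and Luo (2020) has regret of order $\sqrt T$ over $T$ periods, although it remembers little besides its current price. We ask how much a seller has to remember. The seller knows the calendar and carries one of $S$ memory states from period to period. The revenue has a bounded second moment. Its mean is strongly concave, is maximized away from the boundary, and has a bounded $\alpha$-Hölder Hessian, where $0\le\alpha\le1$. For every fixed number $d\ge2$ of products, we prove that the minimax regret is within constant factors of

$$\sqrt T+TS^{-2/d}+T\,(TS)^{-\frac{2(1+\alpha)}{d+6+3\alpha}}.$$

Thus $\sqrt T$ regret takes order $T^{(d+2)/4}$ states when the expected revenue is only twice continuously differentiable. The order $T^{d/4}$ needed just to name a near-optimal price suffices if and only if $\alpha\ge2/(d+1)$. Our policy attains the bound by repeatedly erasing its current price and learning it again. The lower bound also holds for one product. There it shows that, for bounded revenue and $\alpha=0$, a rounded KW policy attains $\sqrt T$ regret with the smallest possible order of states.

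**KEYWORDS**

dynamic pricing and learning, finite memory, Kiefer-Wolfowitz algorithm, minimax regret, nonparametric pricing policy

## 1 | INTRODUCTION

A seller who does not know the demand function must learn it from sales. For standard parametric models, the cost of doing so is a regret of order $\sqrt T$ (Broder & Rusmevichientong, 2012; Keskin & Zeevi, 2014). Hong, Li, and Luo (2020) obtain the same order for any twice continuously differentiable, strongly concave revenue function of $d$ prices with an interior optimum. Their rate in $T$ therefore cannot be improved.

They draw two further lessons. One is that the nonparametric problem need not be harder than the parametric one. The other is that an accurate model of demand need not be maintained, since their KW policy takes a small step along a very noisy gradient and then discards the data.

In this note we determine how far the second lesson can be pushed, and find that doing so qualifies the first. We allow the seller $S$ memory states and charge nothing for computation or for the calendar. We work under quantitative versions of the assumptions of Hong et al., together with a Hölder condition of order $\alpha\in[0,1]$ on the Hessian. Their setting corresponds to $\alpha=0$.

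For fixed $d\ge2$ we find the minimax regret up to constant factors, for all $T$ and $S$. In particular, regret of order $\sqrt T$ is possible exactly when $S$ is at least of order $T^\kappa$, where

$$\kappa=\max\left\{\frac d4,\ \frac{d+2-\alpha}{4(1+\alpha)}\right\}.\tag{1}$$

Extra smoothness does not reduce the unconstrained order of the regret, but it does reduce the memory, up to the critical value $\alpha=2/(d+1)$. For $d=1$ the lower bound remains valid, but we match it only for $\alpha=0$, bounded revenue and $\sqrt T$ regret.

Two lines of research bear on this question. The first concerns nonparametric pricing and noisy derivative-free optimization. Besbes and Zeevi (2015) obtain nearly $\sqrt T$ regret for one product, and Yang, Zhang, Hu, and Hu (2024) obtain $\sqrt T$ regret for several products by simultaneous perturbation. Polyak and Tsybakov (1990) and Shamir (2013) prove lower bounds for smooth strongly convex problems. These bounds do not involve memory.

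The second concerns learning with finite memory, which begins with Robbins (1956) and Cover (1969) and is surveyed by Berg, Ordentlich, and Shayevitz (2023). For Lipschitz bandits, Zhu and Huang (2025) obtain near-optimal regret with $O(\log T)$ bits, and Lyu and Huang (2026) study the trade-off between memory and batches. A bound of $O(\log T)$ bits leaves the exponent of the number of states undetermined, whereas (1) gives the number of bits up to an additive constant.

Closest to our lower bound are Braverman, Garg, and Zamir (2021). They show that detecting a coin bias $n^{-c}$ from $n$ tosses starts to require polynomially many states at $c=1/3$. We use a form of this cubic law, proved by the argument that Paterson, Peres, Thorup, Winkler, and Zwick (2009) devised for the overhang of a stack of blocks. We do not claim that law as a contribution.

The main difficulty is to show that the resulting bound is the right one when $\alpha>0$. The bound leaves no room to keep a counter for the most accurate price experiment alongside the current price. Our policy therefore erases the middle digits of its price while measuring the gradient there, and recovers them afterwards from cheaper experiments.

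Section 2 states the model and the main theorem. Sections 3 and 4 prove the lower and upper bounds. Section 5 gives the consequences for $\sqrt T$ regret and the KW policy, and Section 6 concludes. The cubic law is proved in the Appendix.

## 2 | FINITE-MEMORY PRICING AND MINIMAX REGRET

In each period the seller posts $\mathbf p\in\Omega=[1,4]^d$ and observes a demand vector $\mathbf D(\mathbf p)$. Given the past, the law of the demand depends only on $\mathbf p$. Let $\Theta(\mathbf p)=\mathbf p^{\mathrm T}\mathbf D(\mathbf p)$ and $\theta(\mathbf p)=\mathrm E[\Theta(\mathbf p)]$. Vector norms are Euclidean and matrix norms are spectral.

**Assumption 1** $\mathrm E[\Theta(\mathbf p)^2]\le M$ for all $\mathbf p\in\Omega$.

**Assumption 2** The function $\theta$ is twice continuously differentiable, and $B_1\mathbf I\preceq-\nabla^2\theta\preceq B_2\mathbf I$ on $\Omega$.

**Assumption 3** $\|\nabla^2\theta(\mathbf p)-\nabla^2\theta(\mathbf p')\|\le B_3\|\mathbf p-\mathbf p'\|^\alpha$ for all $\mathbf p,\mathbf p'\in\Omega$.

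**Assumption 4** The maximizer $\mathbf p^*$ of $\theta$ lies in $\Omega_0=[2,3]^d$.

For $\alpha=0$ we take $B_3=B_2$, so that Assumption 3 follows from Assumption 2. Let $\mathcal F_\alpha$ be the class of demand models that satisfy Assumptions 1-4. We fix any constants $0<B_1\le3/10$, $B_2\ge1/2$, $B_3\ge1/10$ and $M\ge16d^2$. These ranges ensure that the class contains the models of Section 3.

An *$S$-state policy* $\Psi$ has a random seed $\omega$ and a state $m_t\in\{1,\dots,S\}$, with $m_1=1$. It operates by

$$\mathbf p_t=\pi_t(m_t,\omega),\qquad m_{t+1}=\phi_t(m_t,\mathbf D_t,\omega).$$

The measurable rules $\pi_t,\phi_t$ may depend on $t,T,S$ and the class. The lower bound lets the whole seed be read in every period. The policy of Section 4 needs only fresh randomness in each period.

Define

$$R(T,\Psi)=\sum_{t=1}^T\mathrm E[\theta(\mathbf p^*)-\theta(\mathbf p_t)],\qquad R^*(T,S)=\inf_\Psi\sup_{\mathcal F_\alpha}R(T,\Psi),$$

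where the infimum is over $S$-state policies. Also let

$$q=\frac{d+6+3\alpha}{1+\alpha},\qquad \epsilon_*=\max\{T^{-1/4},\ S^{-1/d},\ (TS)^{-1/q}\}.\tag{2}$$

**Theorem 1** *Let $d\ge2$ and $0\le\alpha\le1$. There are constants $c,C>0$, depending only on $d,\alpha,B_1,B_2,B_3,M$, such that*

$$cT\epsilon_*^2\le R^*(T,S)\le CT\epsilon_*^2\qquad\text{for all }T,S=1,2,\dots.$$

*The lower bound also holds for $d=1$.*

Theorem 1 follows from Theorems 2 and 3 below.

> *Remark 1* We have $q\ge d+4$ exactly when $\alpha\le2/(d+1)$. Moreover, $(TS)^{-1/(d+4)}$ is a weighted geometric mean of $T^{-1/4}$ and $S^{-1/d}$. Hence the third term in (2) can be dropped when $\alpha\ge2/(d+1)$.

From now on $C$ denotes a constant that may change from line to line. It never depends on $T$, $S$, or the scales used in the proofs.

## 3 | LOWER BOUND

We first state the cubic law. The sum in it counts every pair of a period and a state once, however likely that pair is to occur.

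**Lemma 1** *Consider a deterministic $S$-state policy under two models with finitely many demand values. Suppose that, at the price posted in period $t$ and state $m$, the log-likelihood ratio of every demand value is at most $\beta_{t,m}$ in absolute value. Then, in every period up to $T$, the total variation distance between the two laws of the state is at most*

$$\Big(\frac43\sum_{t=1}^T\sum_{m=1}^S\beta_{t,m}^3\Big)^{1/3}.$$

For $f\in C^2(\Omega)$, let $\|f\|_\alpha$ be the sum of the suprema of $|f|$, $\|\nabla f\|$ and $\|\nabla^2f\|$, plus the $\alpha$-Hölder seminorm of $\nabla^2f$ if $\alpha>0$. Let $\mathcal B=\{f:\|f\|_\alpha<1/10\}$.

In *model $f\in\mathcal B$*, the demands for the products are independent Bernoulli variables with means

$$\frac{5-p_i}{5}+\mathbf 1\{i=1\}\frac{f(\mathbf p)}{p_1}\in[0.1,0.9],\qquad i=1,\dots,d.$$

The expected revenue is $\theta_f(\mathbf p)=\sum_ip_i(5-p_i)/5+f(\mathbf p)$. The eigenvalues of $-\nabla^2\theta_f$ lie in $[0.3,0.5]$, and the first-order condition places the maximizer within $1/4$ of $(5/2,\dots,5/2)$. So each of these models belongs to $\mathcal F_\alpha$.

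**Theorem 2** *Let $d\ge1$ and $0\le\alpha\le1$, and let $\mathcal U$ be a nonempty open subset of $\mathcal B$. There is $c>0$ such that, for all $T$ and $S$, every $S$-state policy has $\sup_{f\in\mathcal U}R(T,\Psi)\ge cT\epsilon_*^2$.*

*Proof* Fix $f_0\in\mathcal U$, with optimal price $\mathbf p_0$. Fix a smooth function $\psi$ supported in $(-1/2,1/2)^d$, with $\psi(\mathbf 0)=0$ and $\nabla\psi(\mathbf 0)=\mathbf e_1$.

For $0<h\le1$, $\mathbf z\in Z=\mathbf p_0+[0,a]^d$ and $s\in\{-1,0,1\}$, define the usual bump perturbations

$$f_{\mathbf z,s}(\mathbf p)=f_0(\mathbf p)-\nabla\theta_{f_0}(\mathbf z)^{\mathrm T}\mathbf p+s\,a\,h^{2+\alpha}\psi\big((\mathbf p-\mathbf z)/h\big).$$

Since $\|f_{\mathbf z,s}-f_0\|_\alpha\le Ca$, we can fix $a\in(0,1/8]$ so that all these functions lie in $\mathcal U$. Choose $h$ by $h^{1+\alpha}=\epsilon:=c_0\epsilon_*$, where $c_0\in(0,1]$ is a small constant. The constants $C$ below may depend on $a$ but not on $c_0$.

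For a given $\mathbf z$, write $\theta_s$ for the expected revenue in model $f_{\mathbf z,s}$ and $R_s$ for the regret. The function $\theta_0$ is maximized at $\mathbf z$. Also $\theta_{\pm1}(\mathbf z)=\theta_0(\mathbf z)$ and $\nabla\theta_{\pm1}(\mathbf z)=\pm a\epsilon\mathbf e_1$. Evaluating $\theta_{\pm1}$ at $\mathbf z\pm2a\epsilon\mathbf e_1$ gives

$$\max\theta_{\pm1}\ge\theta_0(\mathbf z)+a^2\epsilon^2.$$

Because $\theta_1+\theta_{-1}=2\theta_0$, the two optimality gaps add up to at least $2a^2\epsilon^2$ at every price. Let $\delta_t$ be the total variation distance between the laws of $\mathbf p_t$ for $s=1$ and $s=-1$. Then

$$R_1+R_{-1}\ge2a^2\epsilon^2\sum_{t=1}^T(1-\delta_t).\tag{3}$$

*Case 1: $\epsilon_*=(TS)^{-1/q}$.* The set $Z\cap(\mathbf p_0+h\mathbb Z^d)$ has at least $(a/h)^d$ points, and their bumps have disjoint supports. Let $N_{\mathbf z}(\omega)$ count the pairs $(t,m)$ for which $\pi_t(m,\omega)$ lies in the support of the bump at $\mathbf z$. These counts do not depend on the model and add up to at most $TS$. Hence some $\mathbf z$ has $\mathrm E[N_{\mathbf z}]\le TS(h/a)^d$.

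For this $\mathbf z$, the models $s=\pm1$ agree outside the bump. Inside it, their log-likelihood ratio is at most $Ch^{2+\alpha}$ in absolute value. Applying Lemma 1 for each $\omega$ and then Jensen's inequality gives

$$\delta_t^3\le C\,TS\,h^{d+6+3\alpha}=C\,TS\,\epsilon^q=Cc_0^q.$$

For small $c_0$ we have $\delta_t\le1/2$, and (3) proves the claim.

*Case 2: $\epsilon_*=T^{-1/4}$.* We use the uninformative-price argument of Broder and Rusmevichientong (2012). Take $\mathbf z=\mathbf p_0$. At price $\mathbf p$, the mean demands for $s=\pm1$ differ by at most $C\epsilon\|\mathbf p-\mathbf z\|$. The maximizer of $\theta_1$ is within $C\epsilon$ of $\mathbf z$. By the chain rule and strong concavity, the Kullback-Leibler divergence between the laws of the full histories is at most

$$C\epsilon^2\sum_{t=1}^T\mathrm E_1\|\mathbf p_t-\mathbf z\|^2\le C\epsilon^2(R_1+T\epsilon^2).$$

If $R_1\ge T\epsilon^2$, the claim holds. Otherwise the divergence is at most $Cc_0^4$, and Pinsker's inequality and (3) apply for small $c_0$.

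*Case 3: $\epsilon_*=S^{-1/d}$.* Use model $f_{\mathbf z,0}$ with $\mathbf z$ uniform on $Z$. For fixed $t$ and $\omega$, the $\epsilon$-balls around the $S$ possible prices have total volume at most $(2c_0)^d$. This is at most $a^d/2$ for small $c_0$. If $\mathbf z$ lies outside these balls, the gap is at least $0.15\epsilon^2$ in every state. The average regret is therefore at least $0.075\,T\epsilon^2$. ∎

## 4 | A PRICING POLICY THAT ATTAINS THE LOWER BOUND

**Theorem 3** *Let $d\ge2$ and $0\le\alpha\le1$. For all $T$ and $S$ there is an $S$-state policy with $R(T,\Psi)\le CT\epsilon_*^2$ on $\mathcal F_\alpha$.*

On the bounded set $\Omega$, Assumption 3 implies the same assumption for any smaller exponent, with a different $B_3$. By Remark 1, it therefore suffices to treat

$$0\le\alpha\le\frac2{d+1}\le\frac23,\qquad\text{in which case }q\ge d+4.\tag{4}$$

We assume (4) throughout this section.

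The following informal count explains the design. To measure a gradient to accuracy $\epsilon$, we perturb the price by $h=\epsilon^{1/(1+\alpha)}$ and must resolve a revenue difference $\beta=\epsilon h$. A counter for this task has about $\beta^{-1}$ states and runs for $\beta^{-2}$ periods. Running one for each of the $\epsilon^{-d}$ possible prices costs $\epsilon^{-d}\beta^{-3}$ state-periods. The lower bound is only $\epsilon^{-q}=h^{-d}\beta^{-3}$, so all prices in a cube of side $h$ must share one counter.

### 4.1 | Time sharing and modular counting

A *routine* with $w$ states and length $n$ starts from a fixed state, occupies $n$ consecutive periods, carries one of $w$ states between them, and ends with an output. The next lemma lets the calendar stand in for memory, in the spirit of Cover (1969) and Braverman et al. (2021).

**Lemma 2** *Suppose the seller holds one of at most $N$ labels, and each label determines one of at most $N'$ keys. Each key has a routine with $w$ states and length $n$, and all outputs lie in a set of at most $N$ new labels. For any $W\ge1$, the seller can run the routine for its key within a fixed block of at most $n(1+N'w/W)$ periods, using at most $2N+W+w$ states. Before its routine it holds the old label, and afterwards it holds the new one.*

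*Proof* Divide the keys into groups of $\lceil W/w\rceil$, with one group possibly smaller, and give each group a slot of $n$ periods. When its slot begins, the seller replaces the old label by its key and the state of the routine. The calendar identifies the active group, so this takes at most $\lceil W/w\rceil w\le W+w$ states. ∎

The next lemma computes a truncated mean (cf. Bubeck, Cesa-Bianchi, & Lugosi, 2013) modulo a number $L$.

**Lemma 3** *Let $Y_1,Y_2,\dots$ be i.i.d. with $\mathrm E[Y_1^2]\le\sigma^2$, one observed in each period. Let $0<\eta\le\sigma$, $L>0$ and $\Lambda\ge1$. There is a routine of length $n=\lceil7\Lambda\sigma^2/\eta^2\rceil$, with $w=\lceil nL/\sigma\rceil$ states, that outputs $\bar Z$ modulo $L$ for a random variable $\bar Z$ satisfying*

$$\Pr\{|\bar Z-\mathrm E[Y_1]|>2\eta\}\le2e^{-\Lambda}.\tag{5}$$

*Proof* Let $\Delta=nL/w\le\sigma$. Clip $Y_t$ to $[-\sigma^2/\eta,\sigma^2/\eta]$. Round the result randomly and without bias to an adjacent multiple $Z_t$ of $\Delta$. Store the running sum of the integers $Z_t/\Delta$ modulo $w$. This determines $\bar Z=n^{-1}\sum_tZ_t$ modulo $L$.

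We have $|\mathrm E[Z_t]-\mathrm E[Y_t]|\le\eta$, $\mathrm E[Z_t^2]\le2\sigma^2$ and $|Z_t-\mathrm E[Z_t]|\le4\sigma^2/\eta$. By Bernstein's inequality,

$$\Pr\{|\bar Z-\mathrm E[Z_1]|>\eta\}\le2\exp\{-n\eta^2/(7\sigma^2)\}.$$

This proves (5). ∎

We call one use of Lemma 3 a *measurement*, and say that it *fails* if the event in (5) occurs.

### 4.2 | Measuring the gradient while erasing the price

Let $C_1,C_2$ be positive integers and let $K$ be a power of two. They are fixed in Section 4.3. Let $J$ be a positive multiple of five and $\epsilon=K^{-J}$. For levels $j=0,\dots,J$, put

$$r_j=K^j\epsilon,\qquad h_j=r_j^{1/(1+\alpha)},\qquad\beta_j=r_jh_j,\qquad L_j=C_2Kr_j.$$

An *anchor* of level $k$ is a point $\mathbf y\in\Omega_0\cap r_k\mathbb Z^d$. Its *window* is the box $Q=\Omega_0\cap(\mathbf y+[-C_1r_k,C_1r_k]^d)$.

A *pass* at level $j<k$ starts from $\mathbf x\in Q\cap r_j\mathbb Z^d$. Let $\bar u$ be the largest integer power of two not exceeding $\min\{h_j,r_k\}$. For $u=r_j,2r_j,4r_j,\dots,\bar u$, let $\mathbf x_u\in Q$ be $\mathbf x$ rounded down coordinatewise to $u\mathbb Z^d$. As in multilevel Monte Carlo (Giles, 2008), we use a telescoping sum:

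$$\partial_i\theta(\mathbf x)=\sum_{u=2r_j,4r_j,\dots,\bar u}\big[\partial_i\theta(\mathbf x_{u/2})-\partial_i\theta(\mathbf x_u)\big]+\partial_i\theta(\mathbf x_{\bar u}).\tag{6}$$

The sum is empty if $\bar u=r_j$. The pass has one *step* for each bracket, in increasing order of $u$, and a final step for the last term. Each step makes one measurement for each $i=1,\dots,d$. After step $u$, the seller erases $\mathbf x_{u/2}$ and keeps only $\mathbf x_u$.

Below, $\xi$ and $\xi'$ are independent uniform signs drawn afresh in each period.

**Step $u$.** Let

$$v=u/h_j,\qquad H=h_jv^{-(d+1)/4},\qquad\mathbf z=(\mathbf x_{u/2}-\mathbf x_u)/u\in\{0,1/2\}^d.$$

Since $h_j^\alpha\le v\le1$, (4) gives $u\le H\le1$. Post $\mathbf x_u+\xi H\mathbf e_i/2+\xi'H\mathbf z\in\Omega$, observe the revenue $\Theta$, and use the sample $Y=2uH^{-2}\xi\xi'\Theta$.

Then $\mathrm E[Y]=\mathbf e_i^{\mathrm T}\mathbf A(\mathbf x_{u/2}-\mathbf x_u)$, where $\mathbf A$ is an average of $\nabla^2\theta$ over the parallelogram spanned by the four possible prices. The bracket in (6) has the same form, with an average over the segment from $\mathbf x_u$ to $\mathbf x_{u/2}$. By Assumption 3 and (4), the bias is at most

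$$CuH^\alpha=Cr_jv^{1-\alpha(d+1)/4}\le Cr_j\sqrt v.$$

**Final step.** Set $u=\bar u$, $v=1$ and $H=h_j$. Post $\mathbf x_{\bar u}+\xi h_j\mathbf e_i$ and use $Y=\xi\Theta/h_j$. This is a central difference, with bias at most $B_3h_j^{1+\alpha}=B_3r_j$.

In both kinds of step, let $\nu=1+\lfloor\log_2(1/v)\rfloor$ and apply Lemma 3 with

$$\sigma=2\sqrt M\,h_j^{-1}v^{(d+3)/2},\qquad\eta=r_j\sqrt v,\qquad L=L_j,\qquad\Lambda=\nu+3j\ln K.$$

Assumption 1 gives $\mathrm E[Y^2]\le\sigma^2$. Also $\eta\le\sigma$, because $v^{(d+2)/2}\ge h_j^2\ge\beta_j$. Using $\nu v\le2$, we obtain

$$n\le C(1+j)\beta_j^{-2}v^{d+1},\qquad w\le C(1+j)\beta_j^{-1},\qquad nH^2\le C(1+j)r_j^{-2}v.\tag{7}$$

The outputs are added to $d$ running totals modulo $L_j$, which start at zero. At the start of each step and after each addition, the totals are rounded to the nearest multiples of $r_j\nu^{-2}$. Together they take at most $(C_2K\nu^2)^d$ values.

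Each value of $\nu$ occurs in at most two steps of a pass. Hence the biases, the sampling errors $2\eta$ and the rounding errors add up to a constant multiple of $r_j$. If no measurement fails, the final totals are therefore congruent modulo $L_j$ to a vector $\mathbf G$ with

$$\|\mathbf G-\nabla\theta(\mathbf x)\|\le C_0r_j.\tag{8}$$

Here $C_0$ depends only on $d$ and $B_3$, and not on $C_1,C_2,K$. By (5), the conditional probability that some measurement in the pass fails is at most $CK^{-3j}$.

### 4.3 | Recovering the price

A pass destroys its starting point. We keep that point modulo $L_j$ and decode it later from a coarser estimate of $\mathbf p^*$, as in nested lattice coding with side information (Zamir, Shamai, & Erez, 2002). The coarser estimate is recomputed rather than stored, a familiar way of saving space (Hopcroft, Paul, & Valiant, 1977).

Fix integers

$$C_1\ge\frac{2B_2}{B_1}\Big(\frac{C_0}{B_2}+\sqrt d\Big),\qquad C_2>\max\{4C_1,\ 2(B_2C_1+C_0)\}.$$

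Let $\gamma=1/(5d)\le1/10$ and $b=\lceil(B_2/B_1)\ln(2K)\rceil$. Fix a power of two $K$ so large that

$$(b+1)C_2^d\le K^\gamma.\tag{9}$$

---

**ALGORITHM 1** Locate$(j)$, for an anchor $\mathbf y$ of level $k\ge j$ with window $Q$

**Initialization.** If $j=k$, return $\mathbf y$. Otherwise let $\mathbf x$ be the output of Locate$(j+1)$. Perform Steps 1-3 a total of $b$ times, and return $\mathbf x$.

**Step 1. Measuring.** Store $\mathbf a=\mathbf x\bmod L_j$. Run a level-$j$ pass from $\mathbf x$. Let $\widehat{\mathbf G}$ be the representative of its totals in $[-L_j/2,L_j/2)^d$.

**Step 2. Updating.** Round $\widehat{\mathbf G}/B_2$ to the nearest point of $r_j\mathbb Z^d$ and add it to $\mathbf a$ modulo $L_j$. Erase all variables of this call except $\mathbf a$.

**Step 3. Recovering.** Run Locate$(j+1)$ again, with output $\mathbf y'$. Find the point of $\mathbf y'+[-L_j/2,L_j/2)^d$ that is congruent to $\mathbf a$. Let $\mathbf x$ be its projection onto $Q$.

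---

All values of $\mathbf x$ lie in $Q\cap r_j\mathbb Z^d$, and $\mathbf a$ takes at most $(C_2K)^d$ values.

**Lemma 4** *Consider a call of Locate$(j)$ with $j<k$.*

*(a) Every value of $\mathbf x$ is within $\sqrt d\,L_j$ of an output of Locate$(j+1)$.*

*(b) If $\|\mathbf y-\mathbf p^*\|\le C_1r_k$ and no measurement fails during the call, then every value of $\mathbf x$ is within $C_1Kr_j$ of $\mathbf p^*$, and the output is within $C_1r_j$ of $\mathbf p^*$.*

*Proof* Part (a) holds because $\mathbf y'\in Q$ and projection onto $Q$ is nonexpansive.

For (b), note that $\mathbf p^*\in Q$. By downward induction on $j$, every output of Locate$(j+1)$ is within $C_1Kr_j$ of $\mathbf p^*$. Suppose the same is true of the current $\mathbf x$. By (8),

$$\|\mathbf G\|\le(B_2C_1K+C_0)r_j<L_j/2,$$

so $\widehat{\mathbf G}=\mathbf G$.

Let $\mathbf x'$ be $\mathbf x$ plus the rounded vector of Step 2, and let $\lambda=1-B_1/B_2$. Assumption 2 and $\nabla\theta(\mathbf p^*)=\mathbf 0$ give

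$$\|\mathbf x'-\mathbf p^*\|\le\lambda\|\mathbf x-\mathbf p^*\|+\Big(\frac{C_0}{B_2}+\sqrt d\Big)r_j\le\lambda\|\mathbf x-\mathbf p^*\|+(1-\lambda)\frac{C_1r_j}2.$$

The right side is at most $C_1Kr_j$. Hence $\|\mathbf x'-\mathbf y'\|\le2C_1Kr_j<L_j/2$, and Step 3 recovers $\mathbf x'$ exactly. Projection does not increase its distance to $\mathbf p^*$. After $b$ rounds the distance is at most $\lambda^bC_1Kr_j+C_1r_j/2\le C_1r_j$. ∎

### 4.4 | The policy and its regret

The seller posts inaccurate prices while running Locate. We therefore let it run Locate only in a short slot assigned to its anchor. Let

$$k_0=3J/5,\qquad\ell=r_{k_0}=\epsilon^{2/5}.$$

Given a working budget $S_0\ge\epsilon^{-d}$, put

$$W=\min\{S_0,\ (\ell/h_0)^d\beta_0^{-1}\}.$$

---

**ALGORITHM 2** Erase-and-recover pricing policy

**Step 1. Finding an anchor.** Run Locate$(k_0)$ with the level-$J$ anchor $(2,\dots,2)$, without time sharing. Its output $\mathbf y$ is the level-$k_0$ anchor from now on. Set $\mathbf x=\mathbf y$.

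**Step 2. Refining.** For stages $j=k_0-1,\dots,0$, apply Lemma 2 with budget $S_0$, label $(\mathbf y,\mathbf x)$ and key $\mathbf y$. The routine is Locate$(j)$ for that anchor, and its output replaces $\mathbf x$. Outside the slot, post the stored $\mathbf x$.

Inside Locate, run each measurement by Lemma 2 with budget $W$. Its label and key both consist of all stored variables other than the anchor. While waiting there, post the rounded point currently held by the pass.

**Step 3. Selling.** Post the final $\mathbf x$ in all remaining periods.

---

The policy stops after period $T$ even if Step 3 has not been reached. The order of calls and measurements does not depend on the data. We use the same upper bounds on label counts for all anchors, so the block lengths do not depend on the data either. The calendar therefore determines the position in the program, and no loop counters are stored. Arithmetic between measurements is absorbed into the state transitions.

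*Proof of Theorem 3* Let $T_0=\epsilon^{-4}+\epsilon^{-q}/S_0$. We show that Algorithm 2 uses at most $CS_0$ states and has regret at most $C(T+T_0)\epsilon^2$.

A call of Locate$(j_0)$ makes $b(b+1)^{j-j_0}$ passes at each level $j\ge j_0$ below that of its anchor. The whole policy thus makes at most $(b+1)^{j+1}$ passes at level $j$.

*Memory.* Consider a level-$j$ measurement inside an outermost call Locate$(j_0)$ with a given anchor of level $k$. Apart from the counter, the seller stores the residues of levels $j_0,\dots,j$, one rounded point, and the running totals. The number of labels is therefore

$$N\le C\nu^{2d}(C_2K)^{d(j-j_0)}(r_k/u)^d\le C\epsilon^{-2\gamma}(r_k/r_{j_0})^d.\tag{10}$$

The second inequality uses $u\ge r_j$, $\nu\le1+\log_2(1/\epsilon)$ and (9).

In Step 1 of Algorithm 2 we have $r_k=1$, $r_{j_0}=\ell$ and $\beta_j\ge r_j^2\ge\ell^2$. By (7) and (10),

$$Nw\le C\epsilon^{-3\gamma}\ell^{-d-2}\le C\epsilon^{-d}\le CS_0,$$

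because $3\gamma+2(d+2)/5\le d$ for $d\ge2$.

In Step 2 we have $w\le C\beta_0^{-1}$ and $N\le C\epsilon^{-2\gamma}(\ell/\epsilon)^d$. We check that both are at most $CW$.

- By (4), $h_0\le\epsilon^{3/5}\le\ell$. Also $\beta_0^{-1}\le\epsilon^{-2}\le S_0$. So $\beta_0^{-1}\le W$.
- Dividing the two entries in the definition of $W$ by $(\ell/\epsilon)^d$ gives at least $\ell^{-d}$ and $h_0^{-(2+\alpha-d\alpha)}$, respectively. By (4), $2+\alpha-d\alpha\ge4/(d+1)$. Both ratios are thus at least $\epsilon^{-2\gamma}$.

By Lemma 2, Locate uses at most $CW$ states for a given anchor. There are at most $C\ell^{-d}$ anchors and $C\epsilon^{-d}$ outer labels $(\mathbf y,\mathbf x)$. A second application of Lemma 2 bounds the total number of states by $C_3S_0$, for a constant $C_3\ge1$.

*Duration.* By (7) and (9), Step 1 lasts at most

$$C\sum_{j=k_0}^{J-1}K^{2\gamma j}r_j^{-4}\le C\epsilon^{-2\gamma}\ell^{-4}\le C\epsilon^{-2}\tag{11}$$

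periods.

For Step 2, let $\tau_j$ be the total number of periods that the seller spends in level-$j$ passes, including waiting inside them. Each measurement takes at most $n(1+Nw/W)$ periods. In a bracket step, $v^{d+1}u^{-d}=vh_j^{-d}\le v\bar u^{-d}$. The sum of $\nu^{2d}v$ over the steps of a pass is bounded. Thus (7), (9) and the first bound in (10) give

$$\tau_j\le CK^{2\gamma j}\Big(\beta_j^{-2}+\frac{\ell^d}{W}\,K^{dj}\bar u^{-d}\beta_j^{-3}\Big).\tag{12}$$

We claim that

$$K^{dj}\bar u^{-d}\beta_j^{-3}\le C\epsilon^{-q}K^{-12j/5}.\tag{13}$$

If $h_j\le\ell$, then $\bar u>h_j/2$. The left side is at most $CK^{dj}r_j^{-q}=C\epsilon^{-q}K^{-(q-d)j}$, and $q-d\ge4$.

If $h_j>\ell$, then $\bar u=\ell\ge r_j$. The left side is at most

$$\epsilon^{-d}r_j^{-3}\ell^{-3}=\epsilon^{-d-4}\,\epsilon^{-1/5}K^{-3j}.$$

In this case $r_j\ge\ell^{5/3}=\epsilon^{2/3}$, so $\epsilon^{-1/5}\le K^{3j/5}$. Together with $q\ge d+4$, this proves (13).

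Put

$$\tau=\ell^d\epsilon^{-q}/W=\max\{\ell^d\epsilon^{-q}/S_0,\ \beta_0^{-2}\}.$$

Since $\beta_j^{-2}\le\beta_0^{-2}K^{-3j}$ and $2\gamma\le1/5$, (12) and (13) give

$$\tau_j\le C\tau K^{-11j/5}.\tag{14}$$

Moreover, $\ell^dh_0^2\le\epsilon^{4/5+6/5}=\epsilon^2$ and $\beta_0^{-2}h_0^2=\epsilon^{-2}$. Hence

$$\tau h_0^2\le T_0\epsilon^2,\qquad\text{and so }\tau\le T_0.\tag{15}$$

The call in stage $j$ involves only levels $j$ and higher, so it lasts at most $C\tau K^{-11j/5}$ periods. By Lemma 2, the whole stage lasts at most

$$C\tau K^{-11j/5}(1+\ell^{-d}W/S_0)\le CT_0K^{-11j/5}.\tag{16}$$

*Failures.* Let $j^*$ be the highest level at which a measurement fails in a complete run, with $j^*=-1$ if none fails. Put $\rho=r_{j^*+1}$. The probability of a failure at level $j$ is at most $CK^{(\gamma-3)j}$. Therefore

$$\mathrm E[\rho^2]\le\epsilon^2+C\epsilon^2\sum_{j\ge0}K^{(\gamma-1)j}\le C\epsilon^2.\tag{17}$$

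We claim that every value of $\mathbf x$ in a level-$j$ call, and its output, satisfies

$$\|\mathbf x-\mathbf p^*\|\le C(r_j+\rho).\tag{18}$$

For $j>j^*$ this follows from Lemma 4(b), once its condition on the anchor is checked. In Step 1 the condition holds because $C_1\ge\sqrt d$. For a call in Step 2 we have $k_0\ge j>j^*$. Then Step 1 had no failure, so its output is within $C_1\ell$ of $\mathbf p^*$.

For $j\le j^*$, apply Lemma 4(a) repeatedly until level $j^*+1$ is reached. This is possible because the anchor of Step 2 is itself an output of Locate$(k_0)$ in Step 1. The added distances form a geometric sum of at most $C\rho$. This proves (18).

*Regret.* The gap at price $\mathbf p$ is at most $B_2\|\mathbf p-\mathbf p^*\|^2/2$. By (17), the terms $\rho^2$ arising from (18) contribute at most $CT\epsilon^2$ in expectation. The other contributions are as follows.

1. Step 1 contributes at most $C\epsilon^{-2}\le CT_0\epsilon^2$, by (11).
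2. A rounded point in a level-$j$ pass is within $\sqrt d\,h_j$ of the starting point, and $r_j\le h_j\le K^jh_0$. By (14) and (15), these displacements and the terms $r_j$ in (18) contribute at most $C\sum_j\tau_jh_j^2\le CT_0\epsilon^2$.
3. An experiment moves the price by a further distance of at most $CH$. By (7), these moves contribute at most $C\sum_jK^{2\gamma j}r_j^{-2}\le C\epsilon^{-2}$.
4. Outside its slot in stage $j$, the seller posts an output of level $j+1$ or $j$. By (16), these periods contribute at most $C\sum_jT_0K^{-11j/5}r_j^2\le CT_0\epsilon^2$.
5. Step 3 contributes at most $CT\epsilon^2$.

The regret is therefore at most $C(T+T_0)\epsilon^2$.

*Choice of parameters.* Take $S_0=S/C_3$. Let $J$ be the largest positive multiple of five with $K^{-J}\ge C_3\epsilon_*$. Then $\epsilon^{-d}\le S_0$, $T_0\le2T$ and $\epsilon\le C\epsilon_*$, which proves the bound. If there is no such $J$, then $\epsilon_*>K^{-5}/C_3$, and any fixed price has regret at most $CT\epsilon_*^2$. ∎

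## 5 | MEMORY NEEDED FOR SQUARE-ROOT REGRET

The guarantee of Hong et al. (2020) holds for all horizons at once, with constants that may depend on the demand model. The exponent $\kappa=\max\{d/4,\ q/4-1\}$ in (1) is also the threshold for guarantees of this form.

**Corollary 1** *Let $0\le\alpha\le1$, and consider policies that do not know $T$ and use $S_t$ states in period $t$.*

*(a) If $d\ge2$, there is such a policy with $S_t=O(t^\kappa)$ and $R(T,\Psi)\le C\sqrt T$ for all $T$ and all models in $\mathcal F_\alpha$.*

*(b) If $d\ge1$ and $S_t=o(t^\kappa)$, there is a single model in $\mathcal F_\alpha$, with Bernoulli demands, for which $\limsup_{T\to\infty}R(T,\Psi)/\sqrt T=\infty$.*

*Proof* For (a), restart the policy of Theorem 3 on epochs of length $2^n$, using $\lceil2^{n\kappa}\rceil$ states in epoch $n=0,1,\dots$. Epoch $n$ has regret at most $C2^{n/2}$, and these bounds sum geometrically.

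For (b), let $\mathcal B_n$ be the set of $f\in\mathcal B$ for which $R(T,\Psi)\le n\sqrt T$ for all $T$. For fixed $T$ the regret is continuous in $f$, so $\mathcal B_n$ is closed in $\mathcal B$.

Apply Theorem 2 with $S=\max_{t\le T}S_t=o(T^\kappa)$. Since $\sqrt T\,\epsilon_*^2\to\infty$, the set $\mathcal B_n$ contains no nonempty open set. As $\mathcal B$ is open in a Banach space, Baire's theorem gives a model outside every $\mathcal B_n$. ∎

> *Remark 2* Suppose revenues lie in a known bounded interval. Run the KW policy with projection onto $\Omega_0$ and perturbations of size at most one. Round each observed revenue randomly and without bias to an endpoint of the interval. Round each iterate in the same way to a grid of mesh $1/\lceil T^{3/4}\rceil$.
>
> The first change affects only the second-moment constant. The second adds at most $dT^{-3/2}\le dn^{-3/2}$ to the recursion (11) of Hong et al. (2020), which already contains a term of order $n^{-3/2}$. Their proof therefore gives $O(\sqrt T)$ regret with $O(T^{3d/4})$ states.
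>
> For $d=1$ and $\alpha=0$, Theorem 2 shows that no policy can attain this regret with a smaller order of states. For $d\ge2$, Theorem 3 lowers the exponent from $3d/4$ to the optimal $(d+2)/4$.

> *Remark 3* For $\alpha=0$, the models in Corollary 1(b) satisfy the hypotheses of Theorem 3 of Hong et al. (2020). Linear demand models that satisfy Assumptions 1, 2 and 4 belong to $\mathcal F_1$. For $d\ge2$, the nonparametric problem thus needs order $T^{(d+2)/4}$ states, while order $T^{d/4}$ suffices for the linear one. The two problems have the same order of regret but differ by a factor of at least order $\sqrt T$ in the number of states.

## 6 | CONCLUSIONS

For a fixed number $d\ge2$ of products and under Assumptions 1-4, we have determined the minimax regret of $S$-state pricing up to constant factors. When the Hölder exponent of the Hessian is below $2/(d+1)$, attaining $\sqrt T$ regret takes polynomially more states than naming a near-optimal price. From that exponent on, the two requirements have the same order.

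Three questions remain open. First, we have not determined the full trade-off for one product, where a counter can need more states than the price itself. Second, we have not optimized the dependence of the constants on $d$, and Algorithm 2 is meant to establish the limit rather than to serve as a practical rule. Third, the policy relies heavily on the calendar. The lower bound also applies to time-invariant rules, but we do not know their optimal regret.

## APPENDIX: PROOF OF LEMMA 1

The proof adapts the comparison of spread and second moment in Paterson et al. (2009, Lemma 5.10).

For probability vectors $(a_i)$ and $(b_i)$ on a finite set, define

$$U(x)=\sum_i\min\{xa_i,(1-x)b_i\},\qquad0\le x\le1.$$

This function is concave, piecewise linear and 1-Lipschitz, and it vanishes at 0 and 1. The total variation distance between the two vectors is $1-2U(1/2)$. For the initial state, the curve is $V_0(x)=\min\{x,1-x\}$.

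We pass from one period to the next in two stages. First we split the states, one at a time, according to the observed demand. Then we merge the pieces that lead to the same next state. Merging can only increase $U$.

Consider the split of a state with probabilities $(a,b)$ and log-likelihood bound $\beta$. If $ab=0$, the curve does not change. Otherwise it can change only where

$$\Big|\ln\frac{x}{1-x}+\ln\frac ab\Big|<\beta,$$

because elsewhere the same side attains the minimum for every demand value. The derivative of $\ln(x/(1-x))$ is at least 4, so this set is an interval of length at most $\beta/2$.

Number the splits $k=1,2,\dots$, with bounds $\beta_{(k)}$ and intervals $I_k$. Let $V_k$ be the pointwise minimum of all curves obtained up to and including split $k$. It is again concave, piecewise linear and 1-Lipschitz.

The function $g_k=V_{k-1}-V_k$ is nonnegative and vanishes outside $I_k$. By concavity, $\int g_k'V_k'=-\int g_k\,dV_k'\ge0$. Therefore

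$$\int_0^1(V_{k-1}')^2-\int_0^1(V_k')^2\ge\int_0^1(g_k')^2.\tag{A1}$$

Let $V$ be the last of the curves $V_k$, and put $\delta=1-2V(1/2)$. Then $\delta$ bounds the total variation distance in every period. The Cauchy-Schwarz inequality on each half of $[0,1]$ gives $\int(V')^2\ge(1-\delta)^2$. Since $\int(V_0')^2=1$, summing (A1) yields

$$\sum_k\int_0^1(g_k')^2\le2\delta.\tag{A2}$$

If $I_k$ is nonempty and has midpoint $x_k$, then

$$\int_0^1g_k=-\int_{I_k}(x-x_k)\,g_k'(x)\,dx\le\Big(\frac{\beta_{(k)}^3}{96}\int_0^1(g_k')^2\Big)^{1/2}.\tag{A3}$$

Finally, $V_0-V=\sum_kg_k$ is nonnegative and 2-Lipschitz, and equals $\delta/2$ at $x=1/2$. Its integral is therefore at least $\delta^2/8$. By (A2), (A3) and the Cauchy-Schwarz inequality,

$$\frac{\delta^4}{64}\le\frac{2\delta}{96}\sum_k\beta_{(k)}^3.$$

Hence $\delta^3\le\frac43\sum_k\beta_{(k)}^3$. ∎
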